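# A short proof of the graphical characterization of minimal label powersets and their Markov boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two main theorems of Gasse, Aussem and Elghazel on multi-label learning with Bayesian networks. For a distribution faithful to a directed acyclic graph, these theorems identify in the graph the minimal label powersets and their Markov boundaries. We derive both from one lemma on Markov blankets, which is proved by inspecting two consecutive arcs of a path. The argument needs only the definitions of d-separation and faithfulness. It uses no axiom of conditional independence, no moralization criterion and no earlier result on Markov boundaries.

## 1. Introduction

A Bayesian network (BN) represents the conditional independencies of a distribution by a directed acyclic graph (DAG). In multi-label classification, its nodes are divided into features $\mathbf X$ and labels $\mathbf Y$, and the object of interest is $p(\mathbf Y\mid\mathbf X)$. One would like to split the labels into the smallest groups that can be predicted separately, and to know which features each group needs.

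Gasse et al. (2014) solved both problems under the faithfulness condition, in the two theorems that they designate as their main theoretical results. Their Theorem 6 describes the groups, called minimal label powersets, by paths in the DAG. Their Theorem 7 gives the Markov boundary of any label powerset. The two proofs are separate, and both work mostly by manipulating independence statements.

In this study, we prove both theorems in full by a single argument. The starting point is that *a set of labels is a label powerset exactly when $\mathbf X$ is one of its Markov blankets*. It is therefore enough to list the Markov blankets of a set of nodes, and this can be done directly in the graph.

Section 2 fixes the definitions. Section 3 reviews earlier work and states the theorems. Section 4 compares the available proofs, and Section 5 concludes. The complete proof is in the Appendix.

## 2. Preliminaries

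Italic capitals stand for random variables and bold capitals for sets of them. Throughout, $p$ is a distribution over a finite set of variables $\mathbf U$, and $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf S$ denotes conditional independence under $p$. It holds trivially if $\mathbf A$ or $\mathbf B$ is empty.

### 2.1. Bayesian networks

Let $\mathcal G$ be a DAG on $\mathbf U$. The arc $T\to C$ has *tail* $T$ and *head* $C$. We write $\mathbf{PC}_T$ for the parents and children of $T$, and $\mathbf{SP}_T$ for its *spouses*, the other nodes that share a child with $T$.

A *walk* is a sequence of nodes in which consecutive nodes are joined by an arc of either direction. A *path* is a walk without repeated nodes. An intermediate node of a path is a *collider* if it is the head of both of its arcs on the path.

A path is *blocked* by $\mathbf S$ if one of its intermediate nodes is

- a non-collider in $\mathbf S$, or
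- a collider that is outside $\mathbf S$ and has no descendant in $\mathbf S$.

The distribution $p$ is *faithful* to $\mathcal G$ if independence coincides with d-separation, that is, for all pairwise disjoint $\mathbf A,\mathbf B,\mathbf S\subseteq\mathbf U$,

$$
\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf S
\iff
\mathbf S\text{ blocks every path from }\mathbf A\text{ to }\mathbf B. \tag{1}
$$

Gasse et al. (2014) display this condition for single variables and apply it to sets. The two forms agree: in a BN, d-separated sets are conditionally independent (Verma & Pearl, 1988), and independence of two sets implies that of their members.

### 2.2. Markov blankets

Let $\mathbf A,\mathbf V\subseteq\mathbf U$. A *Markov blanket of $\mathbf A$ in $\mathbf V$* is a set $\mathbf S\subseteq\mathbf V\setminus\mathbf A$ such that

$$
\mathbf A\perp\!\!\!\perp\mathbf V\setminus(\mathbf A\cup\mathbf S)\mid\mathbf S .
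$$

A *Markov boundary of $\mathbf A$ in $\mathbf V$* is such a blanket that is minimal under inclusion. We also use the purely graphical notation

$$
\mathbf N(\mathbf A)=\Big(\bigcup_{T\in\mathbf A}(\mathbf{PC}_T\cup\mathbf{SP}_T)\Big)\setminus\mathbf A .
$$

## 3. Application to multi-label learning

From now on, $\mathbf U$ is the disjoint union of the feature set $\mathbf X$ and the label set $\mathbf Y$.

### 3.1. Related work

The description of the Markov boundary of one node by its parents, children and spouses is classical (Pearl, 1988; Neapolitan, 2004). Liu & Liu (2018) showed that boundaries of single variables combine into boundaries of sets under a local Intersection assumption. Cohen & Parmentier (2019) characterized the boundary of a set within an arbitrary subset of the nodes, and determined when enlarging that subset leaves it unchanged. The statement of our lemma can be deduced from these results. Its proof adapts the textbook argument for one node by starting at the last node of the target set on a path, a device that Cohen and Parmentier also use.

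Label decompositions along connected components appear in Bielza et al. (2011) for a restricted family of BN classifiers. Gasse et al. (2015) characterized the irreducible label factors under the Composition property. Gasse & Aussem (2016) studied irreducible factors under Intersection, under Composition and without assumptions. These results reach beyond faithful distributions, and the present proof does not replace them.

On the graphical side, the *links* used in the Appendix are the edges between labels in the moral graph (Lauritzen et al., 1990). Disregarding arcs that leave observed nodes is a known pruning rule (Darwiche, 2009). Heng et al. (2026) use the paths of Theorem 1 under the name of d-connectedness and note their relation to the moral graph.

Our contribution is the reduction of both theorems to one lemma, stated so that a direct argument handles blankets in $\mathbf U$ and in $\mathbf X$ at the same time.

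### 3.2. Label powerset decomposition

**Definition 1** (Gasse et al., 2014). A set $\mathbf A\subseteq\mathbf Y$ is a *label powerset* if $\mathbf A\perp\!\!\!\perp\mathbf Y\setminus\mathbf A\mid\mathbf X$. It is *minimal* if it is minimal under inclusion among the non-empty label powersets.

A partition of $\mathbf Y$ into label powersets factorizes $p(\mathbf Y\mid\mathbf X)$. Each factor depends on the features only through the Markov boundary in $\mathbf X$ of its labels.

### 3.3. Label powerset characterization

Call a path between two labels *admissible* if each intermediate node $Z$ is either (i) a label, or (ii) a feature at which the path has the form $Y_p\to Z\leftarrow Y_q$, with $Y_p,Y_q\in\mathbf Y$.

**Theorem 1** (Gasse et al., 2014, Theorem 6). *Let $p$ be faithful to $\mathcal G$. Two labels lie in a common minimal label powerset if and only if an admissible path joins them.*

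As in the original proof, the collider in (ii) is a collider *on the path*. Merely having two label parents would not be enough. In the DAG with arcs $Y_1\to X$, $Y_2\to X$ and $X\to Y_3$, the set $\{Y_3\}$ is a label powerset despite the path $Y_1\to X\to Y_3$.

**Theorem 2** (Gasse et al., 2014, Theorem 7). *Let $p$ be faithful to $\mathcal G$, and let $\mathbf A$ be a label powerset, minimal or not. Then*

$$
\mathbf M=\Big(\bigcup_{T\in\mathbf A}(\mathbf{PC}_T\cup\mathbf{SP}_T)\Big)\setminus\mathbf Y
$$

*is the unique Markov boundary of $\mathbf A$ in $\mathbf U$, and also its unique Markov boundary in $\mathbf X$.*

Both theorems are proved in the Appendix.

## 4. Discussion

The original proof of Theorem 1 rests on three lemmas about label powersets and on a recursive construction of the path. The original proof of Theorem 2 starts from the single-node boundary theorem and proceeds by induction on the number of labels. Two further steps then transfer the result from $\mathbf U$ to $\mathbf X$. Together, the proofs use Decomposition, Weak Union, Contraction, Intersection and Composition, and hence also the theorem that faithful distributions have these properties. None of this is needed here.

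The shortest alternative we know goes through the moralization criterion of Lauritzen et al. (1990). It states that $\mathbf S$ d-separates $\mathbf A$ from $\mathbf B$ exactly when it separates them in the moral graph of the smallest ancestral set containing $\mathbf A\cup\mathbf B\cup\mathbf S$. This yields the case $\mathbf V=\mathbf U$ of our lemma, but it moves the work into the criterion, whose proof must handle ancestral sets and reroute paths through descendants of colliders. The case $\mathbf V=\mathbf X$ then takes a further step. The general results of Cohen & Parmentier (2019) likewise require following descendants of colliders, with an induction along the path.

Our proof avoids this work through the hypothesis $\mathbf N(\mathbf A)\subseteq\mathbf V$. Under it, every path that must be shown blocked is blocked within two steps of leaving $\mathbf A$ for the last time. Every unblocked path that must be exhibited has at most two arcs. Descendants of colliders never enter the argument, and nothing is assumed about positivity or about the ranges of the variables.

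## 5. Conclusion

Both characterizations follow from one description of the Markov blankets of a set of nodes. The same argument shows that the minimal label powersets partition $\mathbf Y$ and that the label powersets are exactly their unions. It also gives a converse to Theorem 2: a set of labels whose Markov boundary in $\mathbf U$ contains no label is a label powerset.

## Appendix

**Lemma 3.** *Let $p$ be faithful to $\mathcal G$, and let $\mathbf A,\mathbf V\subseteq\mathbf U$ satisfy $\mathbf N(\mathbf A)\subseteq\mathbf V$. A set $\mathbf S\subseteq\mathbf V\setminus\mathbf A$ is a Markov blanket of $\mathbf A$ in $\mathbf V$ if and only if $\mathbf N(\mathbf A)\subseteq\mathbf S$.*

*Proof.* Put $\mathbf B=\mathbf V\setminus(\mathbf A\cup\mathbf S)$, so that $\mathbf N(\mathbf A)\subseteq\mathbf S\cup\mathbf B$. By (1), $\mathbf S$ is a blanket if and only if it blocks every path from $\mathbf A$ to $\mathbf B$.

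Assume $\mathbf N(\mathbf A)\subseteq\mathbf S$. On a path from $\mathbf A$ to $\mathbf B$, let $T$ be the last node in $\mathbf A$ and let $C$ be the next node. Then $C\in\mathbf N(\mathbf A)\subseteq\mathbf S$. So $C$ is intermediate, and it blocks the path unless the path continues as $T\to C\leftarrow D$. In that case $D$ is a spouse of $T$ outside $\mathbf A$, so $D\in\mathbf S$ and $D$ is intermediate too. As the tail of $D\to C$, it is a non-collider, and it blocks the path.

Assume instead that some $D\in\mathbf N(\mathbf A)$ is outside $\mathbf S$, so that $D\in\mathbf B$. If an arc joins $\mathbf A$ and $\mathbf B$, it is an unblocked path. If there is no such arc, then $D$ is a spouse of some $T\in\mathbf A$, say $T\to C\leftarrow D$, and $C$ lies in neither $\mathbf A$ nor $\mathbf B$. Hence $C\in\mathbf N(\mathbf A)\setminus\mathbf B\subseteq\mathbf S$, and the path $T\to C\leftarrow D$ is unblocked. ∎

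By Definition 1, a set $\mathbf A\subseteq\mathbf Y$ is a label powerset exactly when $\mathbf X$ is a Markov blanket of $\mathbf A$ in $\mathbf U$. Lemma 3 with $\mathbf V=\mathbf U$ and $\mathbf S=\mathbf X$ therefore gives

$$
\mathbf A\text{ is a label powerset}\iff\mathbf N(\mathbf A)\subseteq\mathbf X. \tag{2}
$$

**Theorem 1** (restated). *Under faithfulness, two labels lie in a common minimal label powerset if and only if an admissible path joins them.*

*Proof.* Form an undirected graph on $\mathbf Y$ by *linking* two labels if they are adjacent or spouses in $\mathcal G$. By (2), the label powersets are the sets that no link leaves, that is, the unions of connected components. The minimal ones are thus the components. It remains to check that two labels are joined by a chain of links if and only if they are joined by an admissible path.

Successive labels on an admissible path are adjacent or share a child, so they form a chain of links. Conversely, given a chain, replace each link by its arc or by its two arcs $Y_p\to C\leftarrow Y_q$. This gives a walk in which the tail of every arc is a label. Cutting out the segments between repeated nodes leaves a path with the same ends and the same property. A feature on this path is the head of both of its arcs, and their tails are labels. So the path is admissible. ∎

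**Theorem 2** (restated). *Under faithfulness, $\mathbf M$ is the unique Markov boundary of the label powerset $\mathbf A$, both in $\mathbf U$ and in $\mathbf X$.*

*Proof.* By (2), $\mathbf N(\mathbf A)\subseteq\mathbf X$, so $\mathbf M=\mathbf N(\mathbf A)\setminus\mathbf Y=\mathbf N(\mathbf A)$. Lemma 3 thus applies with $\mathbf V=\mathbf U$ and with $\mathbf V=\mathbf X$. In each case it shows that $\mathbf M$ is a Markov blanket and is contained in every Markov blanket. ∎
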